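# The General Quantization Problem on Rough Supports: Regularity Threshold and Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quantization with a convex information function $f$ for distributions on $s$-dimensional submanifolds of $\mathbb R^d$, $s<d$. The formula of Zador and Pötzelberger holds, with a finite limit, for all strictly convex $f$ of class $C^{1,\beta}$ and all distributions on compact subsets of $C^{1,\alpha}$ manifolds if and only if $(1+\alpha)(1+\beta)>2$ or $\max\{\alpha,\beta\}=1$. For an arbitrary convex $f$, finite on an open convex set containing such a compact support, the quantization error is $O(n^{-1/\kappa})$, where $\kappa=\sum_{i=1}^d2^{-\lceil i/s\rceil}$. This rate is best possible on $C^1$ manifolds.

*AMS subject classifications.* Primary 60D05; secondary 52A27, 26B25, 62H30.

*Key words and phrases.* Quantization error, Bregman divergence, rectifiable set, Theorem of Zador, Theorem of Alexandrov.

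## 1 Introduction

Let $\mu$ be a finite measure on $\mathbb R^s$ with compact support, and let $\varrho$ be the density of its absolutely continuous part. The Theorem of Zador ([16], [9, Theorem 6.2]) asserts that

$$\lim_{n\to\infty}n^{2/s}\inf_{\#O\le n}\int\min_{y\in O}\|x-y\|^2\,d\mu(x)=C(s)\Big(\int\varrho^{s/(s+2)}\Big)^{1+2/s},\tag{1}$$

with a constant $C(s)\in\,]0,\infty[$.

In the general quantization problem an information function takes the place of the squared norm. This is a convex function $f$ on an open convex set $\Omega\subseteq\mathbb R^d$. We call $F$ a *residual* of $f$ if $F\ge0$ on $\Omega$ and $f-F$ is affine. For a finite measure $P$ on $\Omega$ which integrates $f$ and $\|x\|$, the quantization error is

$$\Delta_n(f,P)=\inf\Big\{\int\min_{i\le n}F_i\,dP\ \Big|\ F_1,\dots,F_n\text{ residuals of }f\Big\}.\tag{2}$$

On any cell the best residual is one that vanishes at the mean of the cell. For differentiable $f$ it therefore suffices to use the Bregman divergences $D_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$ of $n$ prototypes $y$.

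Pötzelberger [15, Theorem 2] extended (1) to distributions on a regular, that is rectifiable, set $E$ of dimension $s$. He assumes that $f$ is of class $C^2$, that $f''$ is positive definite near $E$, and that an integrability condition holds. With the Hausdorff measure $\mathcal H^s$ normalized to agree with Lebesgue measure on $\mathbb R^s$, his formula reads

$$\lim_{n\to\infty}n^{2/s}\Delta_n(f,P)=\frac{C(s)}2\Big(\int_E(\det H)^{1/(s+2)}p^{s/(s+2)}\,d\mathcal H^s\Big)^{1+2/s}.\tag{3}$$

Here $H(x)$ is the restriction of $f''(x)$ to the tangent space, and $p$ is the density of the absolutely continuous part of $P$ with respect to $\mathcal H^s_{|E}$.

Later work has treated the support and the information function separately. For powers of the distance, Gruber [10] considered Riemannian manifolds, and Aydın [3] proved the formula for rectifiable measures under a quantizability condition. For Bregman divergences, Liu and Belkin [12] and Boutoille and Pagès [4] studied the case $s=d$. The theorem of [4] covers all powers of the divergence, but it needs $f\in C^2$ with $f''>0$, and its limit is $0$ on supports of lower dimension.

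For $s<d$ the smoothness of $f$ and that of the support interact. We determine how much of each is needed, on the Hölder scale. For $\alpha\in[0,1]$, class $C^{1,\alpha}$ means that the first derivative is locally $\alpha$-Hölder, with $C^{1,0}=C^1$. A pair $(\alpha,\beta)\in[0,1]^2$ is called *admissible* if

$$(1+\alpha)(1+\beta)>2\qquad\text{or}\qquad\max\{\alpha,\beta\}=1.$$

Our results are the following.

1. Let $(\alpha,\beta)$ be admissible, let $E$ be a countable union of $C^{1,\alpha}$ manifolds, and let $f$ be of class $C^{1,\beta}$ near $E$. Then $f$ has a tangential second derivative $H$ at $\mathcal H^s$-almost every point of $E$ (Theorem 2). If $f'$ is injective on a support of $P$, then (3) holds for every $P$ carried by finitely many compact pieces of these manifolds. For general $P$ on $E$, it holds with a finite limit exactly when a tail condition is met (Theorem 3). The setting of [15] falls under the pair $(0,1)$.

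2. For every pair which is not admissible, even the rate $n^{-2/s}$ fails, for a strictly convex $f$ and the uniform distribution on a compact graph (Theorem 4). Thus on the critical curve $(1+\alpha)(1+\beta)=2$ the theorem is true at the two endpoints and false in between.

3. On a compact set with covering numbers $O(\rho^{-s})$, every convex $f$ satisfies $\Delta_n(f,P)=O(n^{-1/\kappa})$, where
$$\kappa=\sum_{i=1}^d2^{-\lceil i/s\rceil}.\tag{4}$$
This rate cannot be improved, even for $C^1$ graphs and $C^1$ functions (Theorem 1). It is $n^{-4/3}$ for plane curves, $n^{-8/7}$ for curves in $\mathbb R^3$, and $n^{-4/5}$ for surfaces in $\mathbb R^3$. Dudley's approximation theorem [6] and the Lipschitz continuity of $f$ give only $\min\{d/2,s\}$ in place of $\kappa$, and $s/2<\kappa<\min\{d/2,s\}$.

We do not determine the worst rate for inadmissible pairs other than $(0,0)$.

Several of our tools have earlier sources. The allocation of prototypes to small pieces follows [15] and [9]. Counting by disjoint regions whose primal and dual volumes are reciprocal is the method of Arya, da Fonseca and Mount [1], [2], and Lemma 4 is a local variant of their bounds. Our regions come from the logarithmic Laplace transform, as used by Klartag [11] and by Bubeck and Eldan [5]. The maps $x\mapsto x+\rho f'(x)$ go back to Minty [14]. For a theorem of Alexandrov type on integral varifolds, see Gaudet [8].

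**Notation.** Throughout, $1\le s<d$ are integers. $|B|$ is the Lebesgue measure of $B$, $B^{(\rho)}$ its open $\rho$-neighborhood, and $P_{|B}$ the restriction of $P$ to $B$. We write $A[z]=\langle Az,z\rangle$. The letters $c,C$ denote positive constants which may change from line to line and do not depend on $n$ or on the scales involved. $N(f,S,h)$ is the least number of residuals whose minimum is at most $h$ on $S$. Thus

$$\Delta_n(f,P_{|S})\le hP(S)\qquad\text{if } n\ge N(f,S,h).\tag{5}$$

For the theorems of Rademacher and Alexandrov and for the differentiation of measures we refer to [7].

Section 2 treats arbitrary convex functions. Section 3 proves (3) for admissible pairs, and Section 4 contains the counterexample for all other pairs. Section 5 identifies the limit distribution of the prototypes. The lemmas are collected in Section 6.

## 2 Rates for arbitrary information functions

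**THEOREM 1.** *Let $\kappa$ be given by (4).*

1. *Let $S\subset\Omega$ be a compact set which can be covered by $O(\rho^{-s})$ balls of radius $\rho$ as $\rho\to0$. Then every convex $f:\Omega\to\mathbb R$ satisfies $N(f,S,h)=O(h^{-\kappa})$ as $h\to0$. Hence $\Delta_n(f,P)=O(n^{-1/\kappa})$ for every distribution $P$ on $S$.*

2. *For every sequence $(n_j)$ of positive integers there are a strictly convex $f\in C^1(\mathbb R^d)$, a $C^1$ map $\psi:\mathbb R^s\to\mathbb R^{d-s}$ and $c>0$, such that the uniform distribution $P$ on the graph of $\psi$ over $[0,1]^s$ satisfies*
$$\Delta_{n_j}(f,P)\ge c\,j^{-2s-6}\,n_j^{-1/\kappa}\qquad\text{for all }j.$$

Rapidly growing $n_j$ show that no sequence of order $o(n^{-1/\kappa})$ can serve as the rate in part 1. The choice $n_j=2^j$ gives a problem with $\log\Delta_n(f,P)/\log n\to-1/\kappa$. Its quantization dimension exists and equals $2\kappa>s$.

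**PROOF of part 1.** The supremum of all affine functions supporting $f$ at points of $S$ is Lipschitz on $\mathbb R^d$, is at most $f$ on $\Omega$, and equals $f$ on $S$. Add $\|x\|$ to it and call the sum $g$. By Lemma 1, $N(f,S,h)\le N(g,S,h)$. The domain of the conjugate $g^*$ is bounded and has interior points.

Let $0<h<1$. Lemma 3 provides a smooth convex function $g_h$ with $\|g_h'\|\le C$, and disjoint ellipsoids $\mathcal E_1,\dots,\mathcal E_N$ with centers $x_i\in S$, such that $N(g,S,Ch)\le N$. Let $w_{i1},\dots,w_{id}$ be the semiaxes of $\mathcal E_i$.

For $0<\rho\le1$ the map $y\mapsto y+\rho g_h'(y)$ is injective. It sends $S^{(\rho)}$ into $S^{(C\rho)}$, a set of volume at most $C\rho^{d-s}$. By Lemma 3(b), its Jacobian on $\mathcal E_i$ is at least $c\prod_l(1+\rho h/w_{il}^2)$. Moreover $|\mathcal E_i\cap B(x_i,\rho)|\ge c\prod_l\min\{w_{il},\rho\}$. Comparing volumes and dividing by $\rho^d$, we obtain

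$$\sum_{i=1}^N\prod_{l=1}^da_\rho(w_{il})\le C\rho^{-s},\qquad a_\rho(w)=\min\{1,\max\{w/\rho,h/w\}\}.\tag{6}$$

We use (6) at several scales at once. Put $k=\lfloor d/s\rfloor$ and

$$\rho_j=h^{1-2^{-j}}\quad(j\ge0),\qquad t_0=2^{-k},\qquad t_j=2^{j-1-k}\quad(1\le j\le k).$$

Then $\sum_{j<m}t_j=2^{m-1-k}$ for $1\le m\le k+1$. In particular the $t_j$ sum to $1$. For $w=h^{1-b}$, $b\in\mathbb R$, we have $a_{\rho_j}(w)=h^{e_j(b)}$, where $e_j(b)=\max\{0,\min\{b,2^{-j}-b\}\}$.

The function $\sum_{j\le k}t_je_j$ is continuous, piecewise linear and zero outside $]0,1[$. Its break points in $]0,1[$ are among the points $2^{-m}$, $1\le m\le k+1$, where its value is $2^{-m}\sum_{j<m}t_j=2^{-k-1}$. Consequently

$$\prod_{j=0}^ka_{\rho_j}(w)^{t_j}\ge h^{2^{-k-1}}\qquad\text{for all }w>0.$$

Hölder's inequality and (6) give

$$Nh^{d2^{-k-1}}\le\prod_{j=0}^k\Big(\sum_i\prod_la_{\rho_j}(w_{il})\Big)^{t_j}\le C\prod_{j=0}^k\rho_j^{-st_j}=Ch^{-s(1-(k+2)2^{-k-1})}.$$

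Since $\kappa=s(1-2^{-k})+(d-ks)2^{-k-1}$, this says that $N\le Ch^{-\kappa}$. Now apply (5). □

**PROOF of part 2.** We first work at a single scale $h=2^{-m2^d}$, with an integer $m\ge1$. For $1\le b\le d$ the numbers $\rho_b$ defined above satisfy $\rho_b^2=h\rho_{b-1}$, and $\rho_{b-1}/\rho_b=h^{-2^{-b}}$ is an even integer.

Write each index $i\le d$ as $i=(b-1)s+l$, with $b=\lceil i/s\rceil$ and $1\le l\le s$. Fix a smooth $1$-periodic function $\tau$ with $\tau(t)=t$ on $[0,1/2]$. Define $\Phi^h(v)=(v,\Psi^h(v))$ and $f^h$ by

$$\Phi_i^h(v)=\rho_{b-1}\,\tau(v_l/\rho_{b-1})\quad(i>s),\qquad f^h(x)=\sum_{i=1}^d(\rho_{b-1}^2+x_i^2)^{1/2}.$$

The map $\Psi^h$ and the first derivatives of $\Psi^h$ and $f^h$ are bounded uniformly in $h$.

If $v$ is uniform on $[0,1[^s$, the digits $\iota_i(v)=\lfloor v_l/\rho_b\rfloor\bmod(\rho_{b-1}/\rho_b)$, $i\le d$, are independent and uniformly distributed. Let $Y$ be the set where each digit lies in the lower half of its range. Then $|Y|=2^{-d}$, and for $v\in Y$,

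$$\Phi_i^h(v)\in[\iota_i\rho_b,(\iota_i+1)\rho_b[\ \subset[0,\rho_{b-1}].$$

Suppose that a residual $F$ of $f^h$ is at most $h$ at two points $x,x'\in\Phi^h(Y)$. Then

$$2h\ge F(x)+F(x')-2F\Big(\frac{x+x'}2\Big)\ge c\sum_i\frac{(x_i-x_i')^2}{\rho_{b-1}},$$

so that $|x_i-x_i'|\le C\rho_b$. On $\{v\in Y\mid F(\Phi^h(v))\le h\}$ each digit therefore takes at most $C$ values. This set has measure at most $C\prod_i(\rho_b/\rho_{b-1})=Ch^\kappa$. Hence there is $c_0>0$ such that any $n\le c_0h^{-\kappa}$ residuals satisfy

$$\int_{[0,1]^s}\min_iF_i(\Phi^h(v))\,dv\ge2^{-d-1}h.\tag{7}$$

Let $h_j$ be the largest of our scales with $n_j\le c_0h_j^{-\kappa}$. Then $h_j\ge cn_j^{-1/\kappa}$. Put $a_j=1/(10j^2)$ and choose disjoint cubes $u_j+a_j[-1,2]^s$ in $[0,1]^s$. Let $\chi$ be smooth, equal to $1$ on $[0,1]^s$ and supported in $]-1,2[^s$. With $\Theta_j(v,y)=(u_j+a_jv,a_j^2y)$, define

$$\psi(u)=\sum_ja_j^2\,(\chi\Psi^{h_j})\Big(\frac{u-u_j}{a_j}\Big),\qquad f(x)=\|x\|^2+\sum_ja_j^3f^{h_j}(\Theta_j^{-1}x).$$

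In both series the $j$-th term and its derivative are $O(a_j)$, locally uniformly. So $\psi$ and $f$ are $C^1$, and $f$ is strictly convex.

Over $u_j+a_j[0,1]^s$ the graph of $\psi$ is parametrized by $\Theta_j\circ\Phi^{h_j}$, and the density of $P$ in the variable $u$ is bounded below. Lemma 1(a) and (7) yield $\Delta_{n_j}(f,P)\ge ca_j^{s+3}h_j$. □

## 3 Quantization problems with admissible regularity

In this section $(\alpha,\beta)$ is admissible, and a manifold is an embedded $s$-dimensional submanifold of $\Omega$. A manifold is a Lebesgue null set, so the Theorem of Alexandrov says nothing about $f$ on it. We first have to give a meaning to $H$.

**THEOREM 2.** *Let $M$ be a $C^{1,\alpha}$ manifold, and let the convex function $f$ be of class $C^{1,\beta}$ in a neighborhood of $M$.*

1. *For $\mathcal H^s$-a.e. $x\in M$ there is a positive semidefinite form $H(x)$ on the tangent space $T_xM$ with*
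$$D_f(x+v,x)=\tfrac12H(x)[v]+o(\|v\|^2),\qquad v\in T_xM.$$

2. *If $S\subset M$ is compact, then $N(f,S,h)=O(h^{-s/2})$. If in addition $\mathcal H^s(S)=0$, then $N(f,S,h)=o(h^{-s/2})$.*

Two $C^1$ manifolds have the same tangent space at almost all common points. So $H$ is also defined almost everywhere on a countable union of manifolds.

**ASSUMPTION A.** *$P(E)=1$, where $E$ is a countable union of $C^{1,\alpha}$ manifolds $M_k$. The convex function $f$ is of class $C^{1,\beta}$ in a neighborhood of $E$, and $f'$ is injective on a Borel set $E'\subseteq E$ with $P(E')=1$.*

Injectivity is automatic if $f$ is strictly convex, or if $f''>0$ near $E$. It cannot simply be omitted. For $f(x)=x_1^2$ and the uniform distribution on $[0,1]\times\{0,1\}$, the two sides of (3) are $1/12$ and $1/3$.

Let $\mathcal S$ be the class of finite unions of compact subsets of the $M_k$. Define the measure

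$$J(B)=\Big(\frac{C(s)}2\Big)^{s/(s+2)}\int_{B\cap E}(\det H)^{1/(s+2)}p^{s/(s+2)}\,d\mathcal H^s.$$

The right-hand side of (3) is $J(E)^{1+2/s}$.

**THEOREM 3.** *Let $(\alpha,\beta)$ be admissible and let Assumption A hold.*

1. *$\liminf_nn^{2/s}\Delta_n(f,P)\ge J(E)^{1+2/s}$.*
2. *If $P(S)=1$ for some $S\in\mathcal S$, then $J(E)<\infty$ and (3) holds.*
3. *In general, (3) holds with $J(E)<\infty$ if and only if*
$$\inf_{S\in\mathcal S}\ \limsup_{n\to\infty}n^{2/s}\Delta_n(f,P_{|E\setminus S})=0.\tag{8}$$

The distribution $P$ may have a singular part. Condition (8) plays the role of quantizability in [3]. The integrability condition of [15] implies it, by inequality (14) of that paper applied to $P_{|E\setminus S}$.

**Charts.** Near a point $x_0\in M$, and in suitable orthonormal coordinates, $M$ is parametrized by $\varphi(u)=(u,\psi(u))$, where $\psi\in C^{1,\alpha}(\mathbb R^s,\mathbb R^{d-s})$ has compact support.

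Near $x_0$ the function $f$ agrees with a convex function $\tilde f$ on $\mathbb R^d$ whose gradient is bounded and has a global modulus of continuity $\omega$, with $\omega(t)=Ct^\beta$ if $\beta>0$. To see this, take a small $\rho$ and a smooth $\chi\ge0$ which equals $1$ on $B(x_0,2\rho)$ and is supported in $B(x_0,3\rho)$. Let $\zeta$ be smooth and convex, zero on $[0,\rho]$, affine for large arguments, and such that $\zeta''>0$ on $[2\rho,3\rho]$. The distributional Hessian of $\chi f$ is $\chi f''\ge0$ plus bounded terms supported in $\{2\rho\le\|x-x_0\|\le3\rho\}$. So $\tilde f=\chi f+C\zeta(\|x-x_0\|)$ has the required properties for large $C$.

A *chart* consists of such $\varphi$ and $\tilde f$ and a compact $K\subset\mathbb R^s$, such that $\varphi(K)\subset M$ and $f=\tilde f$ near a compact neighborhood $V$ of $\varphi(K)$. Put

$$T_u=D\varphi(u),\qquad L_u(z)=\varphi(u)+T_u(z-u),\qquad\sigma(r)=\sup_{\|z-u\|\le r}\|\varphi(z)-L_u(z)\|.$$

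Then $\sigma(r)\le Cr^{1+\alpha}$ and $\sigma(r)=o(r)$. Every admissible pair falls under one of three cases:

- (I) $\beta=1$;
- (II) $\alpha=1$;
- (III) $0<\alpha,\beta<1$ and $\gamma:=(1+\alpha)(1+\beta)=2+2\delta$ with $\delta>0$.

In each case $\sigma(r)\,\omega(t\sigma(r))=o(r^2)$ for every fixed $t>0$. By Lemma 2, for each $\epsilon\in\,]0,1]$ and all sufficiently small $r$,

$$|F(x')-F(x)|\le\epsilon F(x)+\epsilon r^2\qquad\text{if }x\in V,\ \|x'-x\|\le2\sigma(r),\tag{9}$$

simultaneously for all residuals $F$. This estimate lets us pass between the manifold and its tangent planes.

**PROOF of THEOREM 2.** We work in a chart and write $f$ for $\tilde f$. This is legitimate because part 1 is local, and in part 2 we only use residuals $D_f(\cdot,y)$ with $y\in V$.

*Part 1, cases (I) and (II).* By (9) it suffices to show that, for a.e. $u$, $D_f(\varphi(u+z),\varphi(u))$ equals a quadratic form in $z$ up to $o(\|z\|^2)$. In case (I) this follows from Rademacher's theorem for $f'\circ\varphi$ and from

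$$D_f(\varphi(u+z),\varphi(u))=\int_0^1\langle f'(\varphi(u+tz))-f'(\varphi(u)),T_{u+tz}z\rangle\,dt.$$

In case (II) we use the identity

$$D_{f\circ\varphi}(z,u)=D_f(\varphi(z),\varphi(u))+\langle f'(\varphi(u)),\varphi(z)-L_u(z)\rangle.$$

The last term is $O(\|z-u\|^2)$. So for large $C$ the function $G=f\circ\varphi+C\|\cdot\|^2$ satisfies

$$D_G(z,u)\ge D_f(\varphi(z),\varphi(u))+\tfrac12\|z-u\|^2,\tag{10}$$

and $G-\frac12\|\cdot\|^2$ is convex. The expansion follows from the identity, from Alexandrov's theorem for $G$, and from Rademacher's theorem for $D\varphi$.

*Part 1, case (III).* Lemma 2 with $\epsilon=r^\delta$ gives, for every residual $F$ and $r\le1$,

$$|F(L_vz)-F(L_uz)|\le r^\delta F(L_uz)+Cr^{2+\delta}\qquad\text{if }v,z\in B(u,C'r),\tag{11}$$

where $C$ depends on $C'$. Fix $w\in\mathbb Q^s\setminus\{0\}$. For $r=2^{-k}$ define the continuous nonnegative function

$$a_k(u,w)=r^{-2}\big(f(L_u(u+rw))+f(L_u(u-rw))-2f(\varphi(u))\big).$$

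We show that $a_k(u,w)$ has a finite limit for a.e. $u$.

Second differences along lines do not change if $f$ is replaced by $F=D_f(\cdot,\varphi(u))$. We have $0\le F\circ L_u\le r^2a_k(u,w)$ on the segment $[u-rw,u+rw]$. The second difference of $F\circ L_u$ with step $rw$ is the sum of its second differences with step $rw/2$ at the points $v=u-rw/2,\ u,\ u+rw/2$, with weights $1,2,1$. In each of these we replace $L_u$ by $L_v$ and use (11).

Restrict $b_k=1+a_k(\cdot,w)$ to a line $t\mapsto u+tw$. The result is, for large $k$,

$$(1-\epsilon_k)b_k\le\nu_{k+1}*b_{k+1}\le(1+\epsilon_k)b_k,\qquad\epsilon_k=C2^{-k\delta}<1,$$

where $\nu_k$ has masses $\frac14,\frac12,\frac14$ at $-2^{-k},0,2^{-k}$.

The kernels $\Lambda_k(t)=2^k(1-2^k|t|)_+$ satisfy $\Lambda_k=\nu_{k+1}*\Lambda_{k+1}$. Put $\pi_k^\pm=\prod_{i\ge k}(1\pm\epsilon_i)$. Iterating the last inequality and convolving with $\Lambda_j$, we find for $j>k$

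$$\pi_k^-\,\Lambda_j*b_k\le\Lambda_k*b_j\le\pi_k^+\,\Lambda_j*b_k.$$

Thus the measures $b_j(t)\,dt$ are locally uniformly bounded, and a subsequence converges vaguely to a Radon measure $\nu$. In the limit,

$$\pi_k^-b_k\le\Lambda_k*\nu\le\pi_k^+b_k$$

everywhere. Now $\pi_k^\pm\to1$, and $\Lambda_k*\nu$ has a finite limit a.e. by the differentiation theorem for measures. By Fubini's theorem, $a(u,w)=\lim_ka_k(u,w)$ exists and is finite for a.e. $u$.

By Egorov's theorem, almost every $u$ has the following property. For each rational $w$, it belongs to a compact set $K_w$ which has density $1$ at $u$ and on which $a_k(\cdot,w)$ converges uniformly. Fix such a $u$ and put

$$q_k(z)=r^{-2}D_f(L_u(u+rz),\varphi(u)),\qquad r=2^{-k}.$$

These functions are convex, and $0\le q_k(w)\le a_k(u,w)$ for rational $w$. They are therefore precompact for locally uniform convergence. Let $q$ be a limit point.

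Given $z$ and a rational $w$, choose $z_k\to z$ with $v_k=u+2^{-k}z_k\in K_w$. Then $a_k(v_k,w)\to a(u,w)$, while (11) gives

$$a_k(v_k,w)=q_k(z_k+w)+q_k(z_k-w)-2q_k(z_k)+o(1).$$

Hence $q(z+w)+q(z-w)-2q(z)=a(u,w)$ for all $z$. Every mollification of $q$ thus has constant second derivatives, and $q$ is a polynomial of degree at most two.

Since $q\ge0=q(0)$, it is a quadratic form, and it is determined by $q(w)=a(u,w)/2$ for rational $w$. So the whole sequence $q_k$ converges to $q$, uniformly on the unit ball. This is the required expansion.

*Part 2.* It suffices to prove, for small $h$,

$$N(f,\varphi(K),Ch)\le Ch^{-s/2}\,|K^{(C\sqrt h)}|^{1/2},\tag{12}$$

because $|K^{(C\sqrt h)}|\to|K|$.

In case (I) we have $D_f(\varphi(z),\varphi(u))\le C\|z-u\|^2$. A maximal $\sqrt h$-separated subset of $K$ has at most $Ch^{-s/2}|K^{(\sqrt h)}|$ points, which gives (12). In case (II), (12) follows from (10) and Lemma 4, since $G'$ is locally bounded.

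In case (III) let $G_u$, $m_u$ and $(r_k)$ be as in Lemma 5. Let $r$ be the first term of $(r_k)$ with $r^\gamma\le h$. For small $h$ we have $r>h^{(1+\delta/2)/\gamma}$, so that $\sqrt h=o(r)$.

Take a grid of cubes of diameter $r/2$. Let $u_i$ be the centers of the cubes which meet $K$, and let $K_i$ be the corresponding parts of $K$. By Lemma 5 and averaging over translations, the grid can be chosen such that

$$\sum_im_{u_i}(B(u_i,r))\le C.$$

Apply Lemma 4 to $G_{u_i}$ and $K_i$. For small $h$ the sets $K_i^+=K_i^{(C\sqrt h)}$ lie in $B(u_i,r)$, and therefore have bounded overlap. The total number of points $z_{ij}\in K_i^+$ obtained is at most

$$Ch^{-s/2}\sum_i|K_i^+|^{1/2}\,m_{u_i}(B(u_i,r))^{1/2}\le Ch^{-s/2}|K^{(C\sqrt h)}|^{1/2}.$$

For each $z\in K_i$, one of the residuals $F=D_f(\cdot,L_{u_i}z_{ij})$ satisfies $F(L_{u_i}z)\le D_{G_{u_i}}(z,z_{ij})\le Ch$. Lemma 2 with $\epsilon=1$ gives $F(\varphi(z))\le2F(L_{u_i}z)+Cr^\gamma\le Ch$. This proves (12). □

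**PROOF of THEOREM 3.** The arguments apply to finite measures of any mass, in particular to restrictions of $P$.

In a chart let $\mu$ be the image of $P_{|\varphi(K)}$ under $\varphi^{-1}$, let $\varrho$ be the density of its absolutely continuous part, and let $A(u)[z]=H(\varphi(u))[T_uz]$. By the area formula, for Borel sets $B\subseteq K$,

$$J(\varphi(B))=j(A,B):=\Big(\frac{C(s)}2\Big)^{s/(s+2)}\int_B(\det A)^{1/(s+2)}\varrho^{s/(s+2)}\,du.$$

For a constant positive definite matrix $A_0$, a linear change of variables in (1) gives

$$n^{2/s}\inf_{\#O\le n}\int_B\min_{v\in O}\tfrac12A_0[u-v]\,d\mu(u)\longrightarrow j(A_0,B)^{1+2/s}.\tag{13}$$

By projection, $O$ may be restricted to the closed convex hull of $B$.

Call a compact set $B\subseteq K$ *good* if $A$ is defined and continuous on $B$ and

$$D_f(L_u(u+z),\varphi(u))=\tfrac12A(u)[z]+o(\|z\|^2)\qquad\text{uniformly for }u\in B.$$

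By Theorem 2 and the theorems of Egorov and Lusin, there are good sets with $|K\setminus B|$ arbitrarily small.

*Step 1: the upper bound.* Let $U$ be the subadditive functional of Lemma 1. Let $B$ be good, $u\in B$, $x=\varphi(u)$, $x'=\varphi(v)$ and $F=D_f(\cdot,x)$. By (9),

$$F(x+t(x'-x))=\tfrac12t^2A(u)[v-u]+o(\|v-u\|^2),$$

uniformly for $u\in B$ and $t\in[1,2]$. For fixed $\eta\in\,]0,1]$, convexity gives

$$\begin{aligned}D_f(x,x')&=\langle F'(x'),x'-x\rangle-F(x')\\&\le\frac{F(x'+\eta(x'-x))-F(x')}\eta-F(x')\\&=\frac{1+\eta}2A(u)[v-u]+o(\|v-u\|^2).\end{aligned}$$

Given $\epsilon>0$, we can therefore split $B$ into finitely many small Borel sets $B_i$ with the following property. If $u_i\in B_i$ and $A_i=A(u_i)+\epsilon I$, then for $u\in B_i$ and $v$ in the closed convex hull of $B_i$,

$$D_f(\varphi(u),\varphi(v))\le\tfrac12A_i[u-v],\qquad A_i\le A(u)+2\epsilon I.$$

By (13) and subadditivity, $U(P_{|\varphi(B)})\le j(A+2\epsilon I,B)$. Letting $\epsilon\to0$, we get $U(P_{|\varphi(B)})\le J(\varphi(B))$.

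For every $\eta>0$, a good set and a compact Lebesgue null set together cover $K$ up to a set of $\mu$-measure less than $\eta$. By part 2 of Theorem 2 and (5), the null set contributes $0$ to $U$, and the remainder contributes at most $C\eta^{s/(s+2)}$. Thus $U(P_{|\varphi(K)})\le J(\varphi(K))$, and the same theorem shows that $U(P_{|\varphi(K)})<\infty$.

Each $S\in\mathcal S$ is a finite disjoint union of Borel sets lying in charts. Applying the result to the corresponding restrictions of $P$, we obtain

$$U(P_{|S})\le J(S),\qquad U(P_{|S})<\infty.\tag{14}$$

*Step 2: a small residual dominates a paraboloid.* Fix $0<\epsilon<1/6$ and put $\theta=(1-6\epsilon)/(1+7\epsilon)$. Let $B$ be a good set on which $A$ is positive definite.

By uniformity and (9) there is $r_*>0$ with the following property. Let $B'\subseteq B$ be compact with diameter at most $r_*$, let $A_0$ be a value of $A$ on $B'$, and let $Q(z)=\frac12A_0[z]$. Then for $u_0\in B'$, $\|z\|\le r_*$ and all residuals $F$,

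$$|D_f(L_{u_0}(u_0+z),\varphi(u_0))-Q(z)|\le\epsilon Q(z),\tag{15}$$

$$F(L_{u_0}(u_0+z))\le(1+\epsilon)F(\varphi(u_0+z))+\epsilon Q(z).\tag{16}$$

We call such a set $\varphi(B')$ a *cell*. By (15), $A_0\ge\theta A$ on $B'$.

We claim that, if the minimum $e_0$ of a residual $F$ on the cell is less than $\min_{\|z\|=r_*}Q(z)$, then there is $v\in\mathbb R^s$ with

$$F(\varphi(u))\ge\theta\,Q(u-v)\qquad\text{for all }u\in B'.\tag{17}$$

Let the minimum be attained at $\varphi(u_0)$, and put $b=T_{u_0}^\top F'(\varphi(u_0))$. Then

$$F(L_{u_0}(u_0+z))=e_0+\langle b,z\rangle+D_f(L_{u_0}(u_0+z),\varphi(u_0)).$$

Complete the square:

$$q(z):=e_0+\langle b,z\rangle+(1+\epsilon)Q(z)=q(z_0)+(1+\epsilon)Q(z-z_0).$$

By (15), $q\ge0$ for $\|z\|\le r_*$. For $0\le t\le1$,

$$q(tz_0)=e_0-(1+\epsilon)(2t-t^2)Q(z_0)\le e_0-Q(tz_0).$$

The assumption on $e_0$ therefore forces $\|z_0\|<r_*$. It follows that $q(z_0)\ge0$ and $Q(z_0)\le e_0$.

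For $u=u_0+z\in B'$, (15) and (16) now give

$$Q(z-z_0)\le q(z)\le F(L_{u_0}u)+2\epsilon Q(z)\le(1+\epsilon)F(\varphi(u))+3\epsilon Q(z).$$

Finally $Q(z)\le2Q(z-z_0)+2e_0\le2Q(z-z_0)+2F(\varphi(u))$. This proves (17), with $v=u_0+z_0$.

*Step 3: the lower bound.* The measure $J$ vanishes on $E\setminus E'$, on $\{\det H=0\}$ and on $\mathcal H^s$-null sets. So it is carried by countably many cells, each of finite $J$-measure. Compact subsets of cells are cells.

By inner regularity there are disjoint cells $S_1,\dots,S_m\subseteq E'$ with $J(S_i)>0$, such that $\sum_iJ(S_i)$ exceeds any prescribed number less than $J(E)$. Let $Q_i$ be their quadratic forms.

The compact sets $f'(S_i)$ are disjoint. By (21) below, the gradient of a residual is uniformly small at those points of $\bigcup S_i$ where the residual is small. Also $F'(x)-F'(x')=f'(x)-f'(x')$. Hence there is $\eta>0$ such that no residual has a minimum less than $\eta$ on two different cells. We take $\eta$ so small that (17) applies, on each cell, to all residuals with minimum less than $\eta$.

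Let $F_1,\dots,F_n$ be residuals, and let $n_i$ of them have minimum less than $\eta$ on $S_i$. Then $\sum n_i\le n$. To the $n_i$ points $v$ provided by (17), add $n_0$ fixed points, chosen such that every parameter $u$ of $S_i$ satisfies $Q_i(u-v)\le\eta$ for one of them. Then on $S_i$,

$$\min_lF_l(\varphi(u))\ge\theta\min_vQ_i(u-v),$$

where $v$ runs through all $n_i+n_0$ points. If $n_0$ is large enough, independently of $n$, then (13) and the inequality $A_0\ge\theta A$ give

$$\int\min_lF_l\,dP\ge\theta^3\sum_{i=1}^m\frac{J(S_i)^{1+2/s}}{(n_i+n_0)^{2/s}}\ge\theta^3\,\frac{\big(\sum_iJ(S_i)\big)^{1+2/s}}{(n+mn_0)^{2/s}}.\tag{18}$$

The second step is Hölder's inequality. Since $\theta\to1$ as $\epsilon\to0$, part 1 follows. Together with (14) it gives part 2.

*Step 4: the tail.* For $S\in\mathcal S$ we have $U(P)\le U(P_{|S})+U(P_{|E\setminus S})$. So (8) and (14) imply $U(P)<\infty$ and $U(P)\le J(E)$. By part 1, (3) holds with a finite limit.

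Conversely, let (3) hold with $J(E)<\infty$. Lemma 1(b) and part 2 give

$$\limsup_nn^{2/s}\Delta_n(f,P_{|E\setminus S})\le J(E)^{1+2/s}-J(S)^{1+2/s}.$$

The right-hand side tends to $0$ along a sequence in $\mathcal S$ which increases to $E$. □

## 4 Quantization problems with inadmissible regularity

On the critical curve each scale can add a fixed amount to the tangential second derivative, while the Hölder norms stay bounded. The following construction accumulates these contributions.

**THEOREM 4.** *Let $(\alpha,\beta)\in[0,1]^2$ be inadmissible. There are a strictly convex $f\in C^{1,\beta}(\mathbb R^d)$ and a $C^{1,\alpha}$ graph over $\mathbb R^s$, such that the uniform distribution $P$ on its part over $[0,1]^s$ satisfies*

$$\lim_{n\to\infty}n^{2/s}\Delta_n(f,P)=\infty.$$

**PROOF.** Increasing $\alpha$ and $\beta$ if necessary, we may assume that $0<\alpha,\beta<1$ and $(1+\alpha)(1+\beta)=2$. For $k\ge1$ put $\lambda_k=2^{-k^2}$ and $l_k=\lambda_k^{1+\alpha}$. Then

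$$l_k^\beta=\lambda_k^{1-\alpha},\qquad l_k^{\beta-1}=\lambda_k^{-2\alpha}.\tag{19}$$

Define

$$\psi(t)=\sum_{j\ge1}l_j\sin(t/\lambda_j),\qquad\psi_k(t)=\sum_{j<k}l_j\sin(t/\lambda_j),\qquad\varphi(u)=(u,0,\dots,0,\psi(u_1)).$$

The numbers $\epsilon_k=l_k^\beta\|\psi_k''\|_\infty$ are summable, since $\epsilon_k\le C(\lambda_k/\lambda_{k-1})^{1-\alpha}$ for $k\ge2$. With $\vartheta(z)=(1+z^2)^{1/2}$ and $z_k(x)=(x_d-\psi_k(x_1))/l_k$, let

$$f_k(x)=l_k^{1+\beta}\vartheta(z_k(x))+\tfrac12\epsilon_kx_1^2,\qquad f(x)=\|x\|^2+\sum_kf_k(x).$$

Since $|\vartheta'|\le1$, the choice of $\epsilon_k$ gives

$$f_k''(x)[v]\ge l_k^{\beta-1}\vartheta''(z_k(x))\,\big(v_d-\psi_k'(x_1)v_1\big)^2.\tag{20}$$

Thus each $f_k$ is convex, and $f$ is strictly convex.

To check the regularity, let $0<\nu<1$ and $0<t_{k+1}\le t_k/2$. A series whose $k$-th term is bounded by $Ct_k^\nu$ and has Lipschitz constant at most $Ct_k^{\nu-1}$ has a $\nu$-Hölder sum. This is seen by splitting the series where $t_k$ passes the distance of the two arguments.

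This fact applies to $\psi'$, with $(t_k,\nu)=(\lambda_k,\alpha)$. It also applies to the gradients of $l_k^{1+\beta}\vartheta(z_k)$, with $(t_k,\nu)=(l_k,\beta)$. Hence $\varphi\in C^{1,\alpha}$ and $f\in C^{1,\beta}$.

The function $f^{(m)}=\|x\|^2+\sum_{k\le m}f_k$ is smooth and strictly convex, so Theorem 3 applies to it with the pair $(0,1)$. On the graph we have $|z_k|\le2$. By (19) and (20), the matrix $A(u)=T_u^\top(f^{(m)})''(\varphi(u))T_u$ satisfies

$$A(u)[z]\ge2\|z\|^2+cW_m(u_1)z_1^2,\qquad W_m=\sum_{k\le m}\lambda_k^{-2\alpha}(\psi'-\psi_k')^2.$$

As $k\to\infty$, $\lambda_k^{-\alpha}(\psi'-\psi_k')(t)=\cos(t/\lambda_k)+o(1)$ uniformly in $t$. So $W_m\le Cm$ and $\int_0^1W_m\sim m/2$. This implies $\int_0^1W_m^{1/(s+2)}\ge cm^{1/(s+2)}$ for large $m$.

The density of $P$ in the variable $u$ is bounded below, and $f-f^{(m)}$ is convex. Lemma 1(a) and Theorem 3 give

$$\liminf_nn^{2/s}\Delta_n(f,P)\ge\lim_nn^{2/s}\Delta_n(f^{(m)},P)\ge cm^{1/s}.$$

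Now let $m\to\infty$. □

## 5 The limit distribution of the prototypes

Inequality (18) also locates the prototypes. This extends the first part of [15, Corollary 3] to all admissible pairs, for strictly convex $f$.

**COROLLARY 1.** *Let the assumptions of Theorem 3 hold, let $f$ be strictly convex and differentiable on $\Omega$, and let $0<J(E)<\infty$. Let $O_n\subset\Omega$ be sets of $n$ points with*

$$n^{2/s}\int\min_{y\in O_n}D_f(x,y)\,dP(x)\longrightarrow J(E)^{1+2/s}.$$

*Then the uniform distributions on $O_n$ converge weakly to $J/J(E)$.*

**PROOF.** Let $W$ be open with $q=J(W)/J(E)>0$, and let $t=\liminf_n\#(O_n\cap W)/n$. By the portmanteau theorem it suffices to show that $t\ge q$.

In Step 3 choose the cells such that each lies in $W$ or in its complement, and such that $\sum J(S_i)\ge J(E)-\epsilon$. Let $a$ and $b$ be the total $J$-measures of the two groups, divided by $J(E)$.

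The function $D_f(x,y)$ is continuous and is positive for $x\ne y$. It is nondecreasing as $y$ moves away from $x$ on a ray. So for small $\eta$, all prototypes counted for cells in $W$ lie in $W$.

Along a subsequence their proportion tends to some $t_\epsilon\le t$. The first inequality of (18), with Hölder's inequality applied to each group, yields

$$1\ge\theta^3\big(a^{1+2/s}t_\epsilon^{-2/s}+b^{1+2/s}(1-t_\epsilon)^{-2/s}\big),$$

where a term with zero numerator is omitted. As $\epsilon\to0$, any limit point $t_0\le t$ of $t_\epsilon$ satisfies

$$1\ge q^{1+2/s}t_0^{-2/s}+(1-q)^{1+2/s}(1-t_0)^{-2/s}.$$

By the equality case of Hölder's inequality, $t_0=q$. □

## 6 Auxiliary results

The first lemma is essentially contained in Lemmas 1–3 of [15].

**LEMMA 1.**

(a) *If $f$ and $g$ are convex, then $\Delta_n(f,P)\le\Delta_n(f+g,P)$ and $N(f,S,h)\le N(f+g,S,h)$.*

(b) *$\Delta_n(f,P_1+P_2)\ge\Delta_n(f,P_1)+\Delta_n(f,P_2)$.*

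(c) *The functional $U(P)=\big(\limsup_nn^{2/s}\Delta_n(f,P)\big)^{s/(s+2)}$ satisfies $U(P_1+P_2)\le U(P_1)+U(P_2)$.*

**PROOF.** If $\ell\le f+g$ is affine, the separation theorem gives an affine $\ell_1$ with $\ell-g\le\ell_1\le f$. Then $0\le f-\ell_1\le f+g-\ell$, which proves (a). Part (b) is immediate from (2). For (c), take $b_i>U(P_i)$ and spend $\lfloor nb_i/(b_1+b_2)\rfloor$ residuals on $P_i$. This gives $U(P_1+P_2)\le b_1+b_2$. □

**LEMMA 2.** *Let $F$ be a residual of $f$. Let $f'$ have the nondecreasing modulus of continuity $\omega$ on a closed ball of radius $t$ about $x$, contained in $\Omega$. Then*

$$\|F'(x)\|\le F(x)/t+\omega(t).\tag{21}$$

*If $0<\epsilon\le1$ and $\|y\|\le\epsilon t$, then*

$$|F(x+y)-F(x)|\le\epsilon F(x)+2\|y\|\,\omega(\|y\|/\epsilon).\tag{22}$$

*If $\Omega=\mathbb R^d$ and $f'$ is globally $\beta$-Hölder with $\beta>0$, then*

$$c\,\|f'(x)-f'(x')\|^{1+1/\beta}\le\langle f'(x)-f'(x'),x-x'\rangle.\tag{23}$$

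**PROOF.** For $\|y\|\le t$ we have

$$|F(x+y)-F(x)-\langle F'(x),y\rangle|\le\|y\|\,\omega(\|y\|).$$

Take $y$ of length $t$, opposite to $F'(x)$. Then $F(x+y)\ge0$ gives (21). Inserting (21), with radius $\|y\|/\epsilon$, into the same estimate gives (22).

In the Hölder case, optimizing $t$ in (21) yields $\|F'(x)\|^{1+1/\beta}\le CF(x)$. Apply this to $F=D_f(\cdot,x')$, and note that $D_f(x,x')+D_f(x',x)$ is the right-hand side of (23). □

**LEMMA 3.** *Let $g:\mathbb R^m\to\mathbb R$ be convex, and let the domain of its conjugate $g^*$ have interior points. For $h>0$ put*

$$g_h(x)=h\log\int e^{(\langle x,\xi\rangle-g^*(\xi))/h}\,d\xi,\qquad R_x(y)=g(y)+g^*(g_h'(x))-\langle g_h'(x),y\rangle.$$

*Then $g_h$ is smooth and $g_h''>0$. For every bounded set $K$ there are points $x_1,\dots,x_N\in K$ such that the ellipsoids $\mathcal E_i=\{y\mid g_h''(x_i)[y-x_i]\le ch\}$ are disjoint and the following hold.*

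(a) *$R_x(x)\le Ch$ for all $x$. In particular, $g_h'(x)$ lies in the domain of $g^*$, and $R_x$ is a residual of $g$.*

(b) *On $\mathcal E_i$ we have $g_h''\ge g_h''(x_i)/C$ and $R_{x_i}\le Ch$.*

(c) *$\min_iR_{x_i}\le Ch$ on $K$.*

*The constants depend only on $m$.*

**PROOF.** A log-concave density $\pi$ on $\mathbb R^m$ with mean $0$ and covariance $I$ satisfies $\pi\le C$ everywhere and $\pi\ge c$ on $B(0,c)$, with constants depending only on $m$ [13, Theorem 5.14]. If $\pi(\eta)\ge\pi(0)/e$, then $\pi\ge c/e$ on the convex hull of $\eta$ and this ball, which forces $\|\eta\|\le C$. Log-concavity along rays then gives

$$c\,1_{B(0,c)}(\eta)\le\pi(\eta)\le Ce^{-2c_1\|\eta\|}\tag{24}$$

with some $c_1=c_1(m)>0$.

Since $g$ is finite, $g^*$ grows superlinearly, and $g_h$ is finite and smooth. The function

$$V_x(\xi)=\big(g(x)+g^*(\xi)-\langle x,\xi\rangle\big)/h$$

is convex and has infimum $0$. The probability density proportional to $e^{-V_x}$ has mean $b_x=g_h'(x)$ and covariance $\Sigma_x=hg_h''(x)>0$.

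In the coordinates $\xi=b_x+\Sigma_x^{1/2}\eta$ this density becomes $\pi=(\sup\pi)e^{-V_x}$, and it satisfies (24). Therefore

$$V_x(b_x)\le C,\qquad V_x\ge2c_1\|\eta\|-C.$$

Put $\|v\|_x=(g_h''(x)[v]/h)^{1/2}$. This is the Euclidean norm of $w=\Sigma_x^{1/2}v/h$. If $\|v\|_x\le c_1$, then

$$R_x(x+v)/h=V_x(b_x)+\sup_\eta\big(\langle w,\eta\rangle-V_x\big)\le C.\tag{25}$$

In the same coordinates, the density belonging to $x+v$ is proportional to $\pi(\eta)e^{\langle w,\eta\rangle}$. It again satisfies bounds of the form (24), so its covariance lies between $I/C$ and $CI$. Hence

$$g_h''(x)/C\le g_h''(x+v)\le Cg_h''(x)\qquad\text{if }\|v\|_x\le c_1.\tag{26}$$

For a small $c_2\le c_1$, choose a maximal disjoint family among the ellipsoids $\{y\mid\|y-x\|_x\le c_2\}$, $x\in K$. It is finite, because $g_h''$ is bounded on $K$. Statements (a) and (b) follow from (25) and (26).

The ellipsoid of any $x\in K$ meets some $\mathcal E_i$. Two applications of (26) give $\|x-x_i\|_{x_i}\le Cc_2$, which is at most $c_1$ if $c_2$ is small enough. Now (25) proves (c). □

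**LEMMA 4.** *Let $G\in C^1(\mathbb R^s)$ with $G-\frac12\|\cdot\|^2$ convex, let $K$ be bounded, and let $h>0$. There is $C$, depending only on $s$, such that with $K^+=K^{(C\sqrt h)}$ one can find*

$$N\le Ch^{-s/2}\,|K^+|^{1/2}\,|G'(K^+)|^{1/2}$$

*points $z_i\in K^+$ with $\min_iD_G(\cdot,z_i)\le Ch$ on $K$.*

**PROOF.** The gradient $G'$ is a homeomorphism of $\mathbb R^s$. Apply Lemma 3 to $G$, and define $z(x)$ by $G'(z(x))=G_h'(x)$. Then

$$R_x(y)=D_G(y,z(x))\ge\tfrac12\|y-z(x)\|^2.$$

By (a) and (b), $\|z(x)-x\|\le C\sqrt h$ for all $x$, and $\mathcal E_i\subset B(x_i,C\sqrt h)$. So the $\mathcal E_i$ are disjoint subsets of $K^+$, and the sets $G_h'(\mathcal E_i)$ are disjoint subsets of $G'(K^+)$. By (b),

$$|\mathcal E_i|\,|G_h'(\mathcal E_i)|\ge c\,|\mathcal E_i|^2\det G_h''(x_i)\ge ch^s.$$

Take square roots, sum over $i$, and apply the Cauchy–Schwarz inequality. This bounds $N$. By (c), the points $z_i=z(x_i)$ have the required property. □

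The last lemma bounds the Monge–Ampère masses of the restrictions of $f$ to the tangent planes, on average, along a sequence of scales tending to zero.

**LEMMA 5.** *Consider a chart in case (III), and write $f$ for $\tilde f$. Let*

$$G_u=f\circ L_u+\tfrac12\|\cdot\|^2,\qquad m_u(B)=|G_u'(B)|.$$

*Let $r_0>0$ be sufficiently small and $r_{k+1}=r_k^{1+\delta/2}$. Then for every $b>0$,*

$$\sup_k\ r_k^{-s}\int_{B(0,b)}m_u(B(u,r_k))\,du<\infty.$$

**PROOF.** The map $G_u'(z)=z+T_u^\top f'(L_uz)$ is a homeomorphism with a $1$-Lipschitz inverse, so $m_u$ is a Radon measure. We first show that, for small $R$, $r\le R$ and $\|u-v\|\le R$,

$$m_u(B(u,r))\le(1+CR^\delta)\,m_v\big(B(u,r+CR^{1+\delta})\big).\tag{27}$$

For $y\in\mathbb R^s$ put

$$z=(G_u')^{-1}(y),\qquad\xi=f'(L_uz),\qquad w(y)=(T_v-T_u)^\top\xi.$$

Suppose that $z\in B(u,r)$. Let $z'=(G_v')^{-1}(y+w(y))$ and $\xi'=f'(L_vz')$. Then $T_v^\top(\xi'-\xi)=z-z'$, and $\|L_vz-L_uz\|\le CR^{1+\alpha}$. By (23),

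$$c\|\xi'-\xi\|^{1+1/\beta}\le\langle\xi'-\xi,L_vz'-L_uz\rangle\le-\|z'-z\|^2+CR^{1+\alpha}\|\xi'-\xi\|.$$

It follows that $\|\xi'-\xi\|\le CR^{(1+\alpha)\beta}$, and then that

$$\|z'-z\|\le CR^{\gamma/2}=CR^{1+\delta}.\tag{28}$$

Next let $y_1,y_2\in\mathbb R^s$ be arbitrary, with associated points $z_i$ and $\xi_i$. Again by (23),

$$c\|\xi_1-\xi_2\|^{1+1/\beta}\le\langle(y_1-y_2)-(z_1-z_2),z_1-z_2\rangle\le\|y_1-y_2\|^2.$$

Since $\|T_v-T_u\|\le CR^\alpha$, we obtain

$$\|w(y_1)-w(y_2)\|\le CR^{\alpha+(1+\alpha)\beta}=CR^{1+2\delta}\qquad\text{if }\|y_1-y_2\|\le R^{1+\delta}.$$

The mollification $\bar w$ of $w$ at scale $R^{1+\delta}$ therefore satisfies $\|\bar w-w\|\le CR^{1+2\delta}$ and $\|D\bar w\|\le CR^\delta$. So $y\mapsto y+\bar w(y)$ is injective, and its Jacobian is at least $1-CR^\delta$.

By (28), and because $(G_v')^{-1}$ is $1$-Lipschitz, this map sends $G_u'(B(u,r))$ into $G_v'(B(u,r+CR^{1+\delta}))$. This proves (27).

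Now put $b_k=b+\sum_{j\ge k}r_j$ and

$$I_k=r_k^{-s}\int_{B(0,b_k)}m_u(B(u,r_k))\,du.$$

$I_0$ is finite, because $G_u'(z)-z$ is bounded. Let $R=r_k$, $r=r_{k+1}$ and $r'=r+CR^{1+\delta}=r(1+CR^{\delta/2})$.

For $v\in B(u,R-r')$ we have $B(u,r')\subseteq B(v,R)$. Average (27) over these $v$ and integrate over $u\in B(0,b_{k+1})$. Since

$$\int m_v\big(B(u,r')\cap B(v,R)\big)\,du=|B(0,r')|\;m_v(B(v,R)),$$

Fubini's theorem gives

$$I_{k+1}\le(1+CR^\delta)\Big(\frac{r'}r\Big)^s\Big(\frac R{R-r'}\Big)^sI_k\le(1+Cr_k^{\delta/2})\,I_k.$$

As $\sum_kr_k^{\delta/2}<\infty$, the sequence $(I_k)$ is bounded. □

## 7 References

[1] S. ARYA, G. D. DA FONSECA and D. M. MOUNT, *Optimal area-sensitive bounds for polytope approximation*, arXiv:2306.15648.

[2] S. ARYA and D. M. MOUNT, *Optimal volume-sensitive bounds for polytope approximation*, arXiv:2303.09586.

[3] A. D. AYDIN, *Asymptotics of the quantization problem on metric measure spaces*, arXiv:2503.18779.

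[4] G. BOUTOILLE and G. PAGÈS, *Zador theorem for optimal quantization with respect to Bregman divergences*, arXiv:2604.02354.

[5] S. BUBECK and R. ELDAN, *The entropic barrier: a simple and optimal universal self-concordant barrier*, Conference on Learning Theory, 2015.

[6] R. M. DUDLEY, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.

[7] L. C. EVANS and R. F. GARIEPY, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[8] M. GAUDET, *Alexandrov's theorem for integral varifolds and applications to geometric inequalities*, arXiv:2609.20628.

[9] S. GRAF and H. LUSCHGY, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730, Springer, 2000.

[10] P. M. GRUBER, *Optimum quantization and its applications*, Adv. Math., 186 (2004), pp. 456–497.

[11] B. KLARTAG, *On convex perturbations with a bounded isotropic constant*, Geom. Funct. Anal., 16 (2006), pp. 1274–1290.

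[12] C. LIU and M. BELKIN, *Clustering with Bregman divergences: an asymptotic analysis*, Advances in Neural Information Processing Systems 29, 2016.

[13] L. LOVÁSZ and S. VEMPALA, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), pp. 307–358.

[14] G. J. MINTY, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[15] K. PÖTZELBERGER, *The general quantization problem for distributions with regular support*, Forschungsbericht 69, Institut für Statistik, Wirtschaftsuniversität Wien, 1999.

[16] P. L. ZADOR, *Asymptotic quantization error of continuous signals and the quantization dimension*, IEEE Trans. Inform. Theory, 28 (1982), pp. 139–149.
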